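# Safe Online Convex Optimization with Unknown Chance Constraints: A Sharp Threshold for One-Bit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization in which each round brings a fresh random convex constraint from an arbitrary unknown distribution, and the player learns only whether its action passed. The probability of violation must be at most $\alpha$ in *every* round. Regret is measured against actions whose violation probability is at most $\alpha/s$. We determine, up to logarithmic factors, the slack $s$ at which this problem becomes tractable in dimension $d$. With slack $\tilde O(d)$, a polynomial-time algorithm attains regret $\tilde O(d^{3/2}\sqrt T+d^7/\alpha)$ against adaptive costs. With slack $s$, every safe algorithm can be forced into linear regret for $\exp(\Omega(d/s))$ rounds. When constraint values are observed, the algorithm can also ensure that each action it plays satisfies the chance constraint.

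## 1 Introduction

In online convex optimization (OCO), a player chooses actions $x_t\in\mathbb R^d$ and pays adversarial convex costs $f_t(x_t)$ (Zinkevich, 2003). In OCO with stochastic constraints, each round also has an i.i.d. constraint $g_t(x_t)\le0$ that is unknown when the action is chosen (Yu et al., 2017). Most algorithms control only the cumulative violation. Hutchinson, Chen and Alizadeh (2024) obtained a per-round guarantee from bandit feedback. For linear constraints, their efficient algorithm has regret $\tilde O(d^{3/2}\sqrt T)$ and satisfies $\mathbb E[g_t(x_t)]\le0$ for all $t$.

A constraint that holds in expectation may still fail in half of the rounds. When a failure is an overloaded line or a toxic dose, the usual requirement is a *chance constraint*, $\mathbb P(g_t(x_t)>0)\le\alpha$. This raises two difficulties. The actions that satisfy a chance constraint need not form a convex set, even when $g_t$ is linear. Also, the standard remedy is to intersect many sampled constraints, whereas bandit feedback shows each sample at only one point.

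We show that a single bit from each sample is enough. We compete with actions whose violation probability is at most $\alpha/s$, and call $s\ge1$ the *slack*. Our results are as follows:

- For arbitrary i.i.d. convex constraints and pass/fail feedback, slack $\tilde O(d)$ permits regret $\tilde O(d^{3/2}\sqrt T+d^7/\alpha)$ in polynomial time, with violation probability at most $\alpha$ in every round (Theorem 1). No density, tail or smoothness condition is needed.
- This slack is optimal up to logarithmic factors. With slack $s$, regret can be linear for $\exp(\Omega(d/s))$ rounds, even for one known linear cost (Theorem 2).
- If $g_t$ is Lipschitz and its value is observed, as in Hutchinson et al. (2024), every played action can itself satisfy the chance constraint (Theorem 3). Some slack is still necessary, even for one linear constraint (Proposition 1).

The main tool is a Gaussian whose covariance is tuned until the smoothed failure probability has the same curvature in all directions. At such a Gaussian, the gradient gives a cutting plane that is valid for all low-risk actions, although the failure probability is nonconvex.

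### 1.1 Overview

Section 2 states the problem, Section 3 gives the algorithm, and Section 4 analyzes it. Section 5 gives the lower bound, and Section 6 treats value feedback. The appendices contain the proofs.

### 1.2 Related work

**OCO with Unknown Static Constraints.** Per-round safety has been obtained for noisy linear constraints (Chaudhary and Kalathil, 2022; Hutchinson et al., 2024), and for convex constraints under multi-point or gradient feedback (Hutchinson and Alizadeh, 2024, 2025). We take from Hutchinson et al. (2024) the use of phases, of optimistic and pessimistic sets, and of scaling toward a safe action.

**OCO with Stochastic Constraints.** Yu et al. (2017), Kim and Lee (2023) and Yu, Lee and Lee (2026) control cumulative constraint values, which does not bound the probability of violation in a round. These works and Hutchinson et al. (2024) compete with actions that are feasible in the mean, so their benchmark differs from ours.

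**Chance-Constrained Optimization.** The scenario approach finds an action with violation probability at most $\alpha$ from $O(d/\alpha)$ fully observed constraints (Calafiore and Campi, 2006; Campi and Garatti, 2008). An action with violation probability $c\alpha/d$ survives these samples with constant probability, so that method has slack $O(d)$. We match this slack up to logarithms using one bit per sample. Convex surrogates such as CVaR (Nemirovski and Shapiro, 2006) need constraint values and can exclude actions of arbitrarily small risk. We know of no earlier distribution-free guarantee of our type that is polynomial in $d$, even offline.

**Optimization with Weak Oracles.** Membership-to-separation reductions (Grötschel et al., 1988; Lee et al., 2018) query one fixed convex set many times. Lee and Valiant (2016) obtain cuts for star-convex functions by differentiating a Gaussian smoothing in its mean and width, and we build on that idea. The conclusion of our Lemma 1 is modeled on self-concordant barriers (Nesterov and Nemirovskii, 1994). Our online procedure combines shallow ellipsoid cuts (Grötschel et al., 1988) with the use of negative regret, as in Hazan and Li (2016). Our lower bounds adapt the hidden-direction ideas of Risteski and Li (2016) and Diakonikolas et al. (2017).

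### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathbb B$ for the unit ball. The vector $Z$ is standard Gaussian with density $\varphi$, and $\varphi_1$ is the one-dimensional density. Probability conditioned on the history before round $t$ is $\mathbb P_t$. The letter $C$ denotes universal constants, and $\tilde O$ hides logarithms.

## 2 Problem Setup

In round $t\in[T]$, the player chooses $x_t$ in a known convex set $\mathcal X\subseteq\mathbb R^d$. An adversary chooses a convex cost $f_t$, possibly using the whole history. A closed convex set $K_t\subseteq\mathcal X$ is then drawn independently from a fixed unknown distribution. For example, $K_t=\{x\in\mathcal X:A_tx\le b_t\}$. The player observes $\nabla f_t(x_t)$ and the bit $\mathbf 1\{x_t\notin K_t\}$.

The *risk* of an action is $V(x)=\mathbb P(x\notin K_t)$. Given $\alpha\in(0,1/2]$, we seek one of two guarantees, each with high probability:

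- **Round-wise safety:** $\mathbb P_t(x_t\notin K_t)\le\alpha$ for all $t\in[T]$.
- **Action-wise safety:** $V(x_t)\le\alpha$ for all $t\in[T]$.

The first averages over the player's randomization in round $t$, and the second does not. The regret with slack $s$ is
$$R_T=\sum_{t=1}^Tf_t(x_t)-\inf_{y\in\mathcal Y}\sum_{t=1}^Tf_t(y),\qquad \mathcal Y=\{y\in\mathcal X:V(y)\le\alpha/s\}.$$
The set $\mathcal Y$ contains every action that is feasible almost surely. If $K_t=\{g_t\le0\}$ and $g_t(y)$ is $\sigma$-subgaussian, a mean margin of $\sigma\sqrt{2\log(s/\alpha)}$ also puts $y$ in $\mathcal Y$.

**Assumption 1 (Bounded gradients).** Each $f_t$ is differentiable, with $\|\nabla f_t\|\le G$ on $\mathcal X$.

**Assumption 2 (Compact action set).** The set $\mathcal X$ is closed, and $r\mathbb B\subseteq\mathcal X\subseteq\frac D2\mathbb B$ for known $r,D>0$.

**Assumption 3 (Initial safe ball).** $\mathbb P(r\mathbb B\not\subseteq K_t)\le\alpha/s$.

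## 3 Algorithm

Rescale so that $G=1$ and $D=2$. Fix $\delta\in(0,1)$ and let $L=C_0\log\frac{dTD}{r\alpha\delta}$, where $C_0$ is a sufficiently large universal constant. Set
$$\tau=e^{-L},\quad N=\Big\lceil\frac{12L}{\alpha}\Big\rceil,\quad \mu=\frac1{16000\,dL},\quad \nu=4d\mu,\quad \theta=\frac{d\mu}{L},\quad \eta=\frac{\theta\mu}8 .$$
The slack that we need is $s_0=13L/\eta=\Theta(dL^4)$.

### 3.1 Safe Queries

Let $K$ be the intersection of $N$ independent copies of $K_t$. Define
$$Q(x)=\mathbb P(x\notin K)=1-(1-V(x))^N,\qquad \mathcal C=\{x:Q(x)\le\eta\},\qquad\tilde{\mathcal C}=(1-\tau)\mathcal C .$$
If $s\ge s_0$, a union bound gives $\mathcal Y\subseteq\mathcal C$ and $\mathbb P(r\mathbb B\not\subseteq K)\le\eta$. In particular, $\frac r2\mathbb B\subseteq\tilde{\mathcal C}\subseteq\mathbb B$.

The following routine returns an independent Bernoulli$(Q(x))$ bit. It plays $x$ more often as evidence of its safety accumulates.

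**Algorithm 1: Query$(x)$**

1. If $x\notin\mathcal X$, return 1.
2. For $k=1,\dots,N$: in each round, play $x$ with probability $p_k=\min(1,\frac{\alpha k}{4L})$ and otherwise play $0$, until $x$ has been played once. If that play of $x$ fails, return 1.
3. Return 0.

### 3.2 Separation

For $m\in\mathbb R^d$ and an invertible matrix $A$, define
$$\bar Q=\mathbb E\,Q(m+AZ),\qquad u=\mathbb E[Q(m+AZ)Z],\qquad M=\mathbb E[Q(m+AZ)(ZZ^\top-I)].$$
Let $\hat u$ and $\hat M$ be the corresponding sample averages over $\lceil CdL/\eta^2\rceil$ fresh draws of $Z$, with $Q$ replaced by the output of Query.

Given a risky point $x$, the next routine moves a Gaussian from the origin toward $x$ until it finds a separating direction.

**Algorithm 2: Separate$(x)$**

If $\|x\|>1$, return $x$. Otherwise set $x^+=x/(1-\tau)$, $\gamma=\tau$, $A=\tau I$ and $\Delta=\eta^2/\nu$. Repeatedly set $m=\gamma x^+$, compute $\hat u$ and $\hat M$, and take the first applicable step:

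- **(a)** If $\hat M-\mu I$ has a unit eigenvector $e$ with eigenvalue $\lambda$ satisfying $|\lambda|>\mu/4$, set $A\leftarrow A\exp(-\operatorname{sgn}(\lambda)\frac{\mu}{16}ee^\top)$.
- **(b)** If $\langle\hat u,A^{-1}(x^+-m)\rangle\ge\nu$, return $A^{-\top}\hat u$.
- **(c)** Set $\gamma\leftarrow\gamma+\Delta\gamma(1-\gamma)$.

### 3.3 Details on the Online Algorithm

The algorithm keeps an invertible $(d+1)\times(d+1)$ matrix $W$. It defines affine maps $w:\mathbb R^d\to\mathbb R$ and $v:\mathbb R^d\to\mathbb R^d$ by $(w(x),v(x))=W(1,x)$. The *optimistic set* is $\{\|v\|\le w\}$, and it will always contain $\tilde{\mathcal C}$. The value $w(y)$ records how much regret the player can still afford against $y$.

Let $\rho=1/(40d^{3/2})$ and $\kappa=\rho^2/4$.

**Algorithm 3: Chance-Safe OCO (CSOCO)**

Start with $W=I$, and repeat until round $T$ has been played:

1. **Center.** Write $1=\chi_0w+\langle\chi,v\rangle$. If $\chi_0\le\|\chi\|/(2d)$, apply Cut$(-\chi/\|\chi\|)$ and restart the loop. Otherwise write $v(x)=H(x-m)$, and set $w_0=w(m)$ and $A=\rho w_0H^{-1}$.
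2. **Test.** Draw $\lceil100L\rceil$ points $m+AZ$, conditioned on $\|Z\|\le10\sqrt d$. Estimate $Q$ at each from $\lceil10^4L\rceil$ queries. If the estimate at some point $x$ is at least $0.03$, let $a=\text{Separate}(x)$. Then write $\langle a,\cdot-x\rangle=\langle\phi,v\rangle-\phi_0w$, apply Cut$(\phi/\|\phi\|)$, and restart the loop.
3. **Play a phase.** Run a fresh copy of projected online gradient descent on the *pessimistic set* $m+A\mathbb B$, with step size $2/\sqrt k$ in its $k$th round. Let $c$ be the sum of the gradients in the phase. Stop once $\|A^\top c\|\ge\kappa w_0$, and scale down the last gradient in $c$ so that equality holds. Apply Shift$(c)$.

The two updates of $W$ are as follows.

**Cut$(e)$.** Let $\lambda=\frac1{3d}$ and $h=\frac{\lambda(1-1/(2d))}{2(1+\lambda)}$. Keep $w$, and replace $v$ by
$$v'=\frac{\sqrt{1+\lambda}\,(\langle e,v\rangle+hw)\,e+v-\langle e,v\rangle e}{\sqrt{1+7/(36d^2)}}.$$

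**Shift$(c)$.** Let $w'=w+\langle c,\cdot-m\rangle+\|A^\top c\|$, and write it as $w'=q_0w+\langle q,v\rangle$. With $\beta=\sqrt{q_0^2-\|q\|^2}$, replace $w$ by $w'$ and $v$ by
$$v'=wq+\beta v+\frac{\langle q,v\rangle}{q_0+\beta}\,q .$$

If a step is undefined, or an iteration count exceeds its bound in Lemma 2 or 3, the algorithm plays $0$ from then on. This does not happen on the high-probability event used below.

## 4 Analysis

**Theorem 1.** *Let Assumptions 1–3 hold with $s\ge s_0=\Theta(dL^4)$. With probability at least $1-\delta$, CSOCO satisfies $\mathbb P_t(x_t\notin K_t)\le\alpha$ for all $t\in[T]$, and*
$$R_T\le C\,DG\Big(d^{3/2}\sqrt{TL}+\frac{d^7L^{17}}{\alpha}\Big).$$
*It uses $\mathrm{poly}(d,L)\,T$ arithmetic operations, eigendecompositions, projections onto ellipsoids and membership tests for $\mathcal X$.*

We have not optimized the constants or the additive term. The proof, in Appendix A, uses an event $\mathcal E$ on which all estimates are accurate. It splits the regret into the query rounds (the cost of safety) and the phases. Three lemmas control these parts.

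**Lemma 1 (Gaussian barrier).** *Suppose that $\|\hat u-u\|\le\eta$, $\|\hat M-M\|\le\eta$ and $\|\hat M-\mu I\|\le\mu/4$. Then every $y\in\mathcal C$ satisfies*
$$\langle\hat u,A^{-1}(y-m)\rangle+2\eta\|A^{-1}(y-m)\|\le\nu .$$

The sets $K$ that exclude $y$ have probability at most $\eta$. Even so, they can tilt $u$, and a small tilt matters when $y$ is far from $m$. Curvature in the direction of $y$ supplies a correction that also grows linearly with distance. This is why the lemma needs no bound on $\|A^{-1}(y-m)\|$.

**Lemma 2 (Separation).** *On $\mathcal E$, if $Q(x)\ge0.02$, then Separate$(x)$ stops within $3\eta^{-2}$ iterations and $O(d^5L^{13})$ queries. It returns $a\ne0$ with $\langle a,y-x\rangle\le0$ for all $y\in\tilde{\mathcal C}$.*

Until a cut is found, the potential $\bar Q-\mu\log\det A$ grows by only $O(d\mu L)$. Reaching $x$ would require a constant increase. This comparison requires $\mu\lesssim1/d$ and is the source of the factor $d$ in the slack.

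**Lemma 3 (Phases).** *On $\mathcal E$, CSOCO makes at most $24d(d+1)L$ cuts and completes at most $4L/\kappa$ phases. Every action played in a phase has risk at most $\alpha$. The total regret of the phases against any $y\in\tilde{\mathcal C}$ is $O(d^{3/2}\sqrt{TL})$.*

Both updates increase $|\det W|$, while the initial safe ball bounds it from above.

The phases use no constraint feedback, so for a fixed known cost they can be simulated and their best action returned. This solves the offline chance-constrained problem with slack $\tilde O(d)$ from $\tilde O(d^7/\alpha)$ pass/fail tests. The target accuracy enters both quantities only through logarithms.

## 5 A Matching Lower Bound

The next theorem, proved in Appendix B, requires safety only on average. It therefore covers every algorithm that is round-wise safe with probability at least $1-\alpha$.

**Theorem 2.** *Let $d\ge2$, $s\ge1$, $\alpha\le1/8$ and $T\le\frac18\exp\big(\frac{d-1}{640s}\big)$. There is a family of instances satisfying Assumptions 1–3, with $G=1$, $D\le10\sqrt s$, $r=1/(20s)$ and one known linear cost, for which the following holds. Any algorithm that makes at most $2\alpha T$ violations in expectation on every instance has $\mathbb E[R_T]\ge T/4$ on some instance.*

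Thus no regret bound of the form $\mathrm{poly}(d,D,1/r)\,T^{1-c}$, with $c>0$ fixed, is possible when $s=o(d/\log d)$. This holds regardless of computation.

## 6 Extension to Value Feedback

With only pass/fail feedback, the player cannot detect a deterministic boundary without crossing it. Constraint values give advance warning and allow action-wise safety.

**Assumption 4 (Value feedback).** We have $K_t=\{x\in\mathcal X:g_t(x)\le0\}$ for i.i.d. convex $S$-Lipschitz functions $g_t$, and the player observes $g_t(x_t)$. For a known $b>0$ with $b\ge2Sr$, it holds that $\mathbb P(g_t(0)>-b)\le\alpha/s$.

Joint linear constraints are covered by $g_t(x)=\max_i(A_tx-b_t)_i$. Both results below are proved in Appendix C.

**Theorem 3.** *Let Assumptions 1, 2 and 4 hold with $s\ge2s_0$. With a modified Query routine, CSOCO satisfies, with probability at least $1-\delta$, both $V(x_t)\le\alpha$ for all $t\in[T]$ and*
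$$R_T\le C\,DG\Big(d^{3/2}\sqrt{TL}+\frac Dr\cdot\frac{d^7L^{16}}{\alpha}\Big).$$

**Proposition 1.** *Let $s=1$, fix $d\ge2$, and let $T$ be sufficiently large. Consider instances with one linear constraint, $S\le2$, $g_t(0)\le-1/4$ almost surely, and one known linear cost. Any algorithm that is action-wise safe with probability at least $3/4$ on every instance has, on some instance and with probability at least $1/2$,*
$$R_T\ge c_d\,T^{1-1/(d-1)}/\sqrt{\log T},$$
*where $c_d>0$ depends only on $d$.*

## 7 Future Work

Theorem 2 concerns one-bit feedback and nonlinear constraints. The optimal slack remains open under value feedback, and also for a single linear constraint. A practical algorithm would need a much smaller additive term than $d^7/\alpha$.

## References

- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- G. Calafiore and M. Campi. The scenario approach to robust control design. *IEEE Trans. Automatic Control*, 2006.
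- M. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optimization*, 2008.
- S. Chaudhary and D. Kalathil. Safe online convex optimization with unknown linear safety constraints. *AAAI*, 2022.
- I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- E. Hazan. *Introduction to Online Convex Optimization*. 2016.
- E. Hazan and Y. Li. An optimal algorithm for bandit convex optimization. arXiv:1603.04350, 2016.
- S. Hutchinson and M. Alizadeh. Safe online convex optimization with multi-point feedback. arXiv:2407.11471, 2024.
- S. Hutchinson and M. Alizadeh. Constrained online convex optimization with Polyak feasibility steps. *ICML*, 2025.
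- S. Hutchinson, T. Chen and M. Alizadeh. Optimistic safety for online convex optimization with unknown linear constraints. arXiv:2403.05786, 2024.
- Y. Kim and D. Lee. Online convex optimization with stochastic constraints: Zero constraint violation and bandit feedback. arXiv:2301.11267, 2023.
- J. Lee and P. Valiant. Optimizing star-convex functions. *FOCS*, 2016.
- Y. T. Lee, A. Sidford and S. Vempala. Efficient convex optimization with membership oracles. *COLT*, 2018.
- A. Nemirovski and A. Shapiro. Convex approximations of chance constrained programs. *SIAM J. Optimization*, 2006.
- Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
- A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*, 2016.
- H. Yu, M. Neely and X. Wei. Online convex optimization with stochastic constraints. *NeurIPS*, 2017.
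- K. Yu, J. Lee and D. Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A. Proof of Theorem 1

We first note that a Gaussian certifies its unit ellipsoid:
$$Q(x)\le7\,\bar Q(m,A)\qquad\text{for all }x\in m+A\mathbb B.\tag{1}$$
Indeed, if $x\notin K$, some halfspace containing $x$ is disjoint from $K$. That halfspace contains $m+AZ$ with probability at least $\mathbb P(Z_1\ge1)>1/7$. Averaging over $K$ gives (1).

### A.1 High-probability event

Let $\mathcal E$ be the event that the following statements hold throughout the run. Each occurrence fails with conditional probability at most $e^{-L}$.

1. *Every trial $k$ reached by Query$(x)$ has $kV(x)\le2L$.* Reaching the first trial with $kV(x)>2L$ requires $k-1$ passes, which has probability at most $e^{-(2L-1)}$.
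2. *Trial $k$ takes at most $\lceil L/p_k\rceil$ rounds.* This is the geometric tail bound.
3. *In Separate, $\|\hat u-u\|\le\eta$ and $\|\hat M-M\|\le\eta$.* For a unit vector $e$ and a bit $B$, the variables $B\langle Z,e\rangle$ and $B(\langle Z,e\rangle^2-1)$ have bounded subexponential norms. Apply Bernstein's inequality on a $1/4$-net of the sphere of size at most $9^d$.
4. *Each estimate in Test has error at most $0.01$.* This is Hoeffding's inequality.
5. *If $\{Q>0.04\}$ has probability more than $0.01$ under the sampling law of Test, some sampled point lies in it.* This fails with probability at most $0.99^{100L}$.

The iteration caps allow only $\mathrm{poly}(d,L,1/\alpha)$ occurrences. Hence $\mathbb P(\mathcal E)\ge1-\delta$ when $C_0$ is large enough.

### A.2 Proof of Lemma 1

Change coordinates so that $m=0$ and $A=I$. The case $y=0$ is trivial, so let $e=y/\|y\|$. For a fixed compact convex set $K$, define
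$$u_K=\mathbb E[\mathbf 1\{Z\notin K\}Z],\qquad M_K=\mathbb E[\mathbf 1\{Z\notin K\}(ZZ^\top-I)],$$
$$\Gamma_K=\langle u_K,y\rangle+\theta\|y\|\big(e^\top M_Ke-\exp(-L^2/2)\big)-(1+\theta L)\operatorname{tr}M_K-\theta L .$$
We claim that
$$\Gamma_K\le(\|y\|+1)\,\mathbf 1\{y\notin K\}.\tag{2}$$
If $K$ has empty interior, then $u_K=0$ and $M_K=0$, so (2) holds. Assume from now on that $K$ has nonempty interior.

**Boundary integrals.** Let $n(z)$ be the outer unit normal of $K$. Write $\int$ for integration over $\partial K$ against $\varphi$ times surface measure. The divergence theorem gives
$$u_K=\int n,\qquad M_K=\int nz^\top .$$
Almost every line parallel to a unit vector $f$ meets $\partial K$ at most twice. Projecting onto $f^\perp$ therefore gives, for $\psi\ge0$,
$$\int|\langle n,f\rangle|\,\psi(\langle z,f\rangle)\le2\sup_{z\in K}\psi(\langle z,f\rangle)\,\varphi_1(\langle z,f\rangle).\tag{3}$$

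Let $p$ be the point of $K$ closest to the origin. By convexity, $\langle n,z\rangle\ge\langle n,p\rangle$ on $\partial K$, and $\langle z,p\rangle\ge\|p\|^2$ on $K$. If $p\ne0$, then (3) with $f=p/\|p\|$ shows that the negative part of $\langle n,z\rangle$ has integral at most $2\|p\|\varphi_1(\|p\|)\le1/2$. If $p=0$, the negative part vanishes. Hence
$$\operatorname{tr}M_K\ge-\tfrac12,\qquad\int|\langle n,z\rangle|\le\operatorname{tr}M_K+1.\tag{4}$$

**Sets that contain $y$.** Let $\zeta(z)$ be $\langle z,e\rangle$ clipped to $[-L,L]$. Since $\theta L\le1$ and $\langle n,z-y\rangle\ge0$,
$$0\le\int\langle n,z-y\rangle(1+\theta\zeta)=\operatorname{tr}M_K-\langle u_K,y\rangle+\theta\int\langle n,z\rangle\zeta-\theta\|y\|\int\langle n,e\rangle\zeta .$$
By (4), $\int\langle n,z\rangle\zeta\le L(\operatorname{tr}M_K+1)$. By (3),
$$\Big|\int\langle n,e\rangle\zeta-e^\top M_Ke\Big|\le2\sup_{t\ge0}t\,\varphi_1(L+t)\le\exp(-L^2/2).$$
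Substituting these bounds gives $\Gamma_K\le0$.

**Sets that exclude $y$.** We have $\langle u_K,e\rangle\le\mathbb E(Z_1)_+\le\frac12$ and $|e^\top M_Ke|\le\mathbb E(Z_1^2-1)_+\le\frac12$. Together with (4), these give $\Gamma_K\le\|y\|+1$. This proves (2).

**Completing the proof.** The hypotheses imply $\frac58\mu I\preceq M\preceq\frac{11}8\mu I$. Also, $\exp(-L^2/2)\le\mu/8$ and $\mathbb P(y\notin K)\le\eta$. Averaging (2) over $K$, and using $\theta\mu/2=4\eta$ and $\theta L=d\mu$, gives
$$\langle u,y\rangle+3\eta\|y\|\le\tfrac{11}4d\mu+d\mu+\eta\le\nu .$$
Replacing $u$ by $\hat u$ costs at most $\eta\|y\|$. ∎

### A.3 Proof of Lemma 2

The case $\|x\|>1$ follows from $\tilde{\mathcal C}\subseteq\mathbb B$. Otherwise, consider the potential $J=\bar Q-\mu\log\det A$.

**Step (a).** Along the path $A\exp(hee^\top)$, differentiating the Gaussian density gives $J'(0)=e^\top Me-\mu$. This has the sign of $\lambda$ and magnitude at least $\mu/8$. The second derivative is the expectation of $Q$ times $(Z_e^2-1)^2-2Z_e^2$, where $Z_e=\langle Z,e\rangle$. It is therefore at most $2$. So the step decreases $J$ by at least
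$$\frac\mu{16}\cdot\frac\mu8-\Big(\frac\mu{16}\Big)^2=\frac{\mu^2}{256}.$$
It changes $\bar Q$ by at most $\mu/32$, since $\|M\|\le1/2$ for every Gaussian.

**Step (b).** By Lemma 1, the returned vector satisfies $\langle a,y-m\rangle\le\nu\le\langle a,x^+-m\rangle$ for all $y\in\mathcal C$. Thus $a\ne0$ and $\langle a,(1-\tau)y-x\rangle\le0$.

**Step (c).** Let $\xi=\gamma(1-\gamma)A^{-1}x^+$, so that $m$ moves by $\Delta A\xi$. The failure of (b), and Lemma 1 at $y=0$, give respectively
$$\langle\hat u,\xi\rangle<\gamma\nu,\qquad-\langle\hat u,\xi\rangle+2\eta\|\xi\|\le(1-\gamma)\nu .$$
Adding them yields $\|\xi\|\le\nu/(2\eta)$. It follows that $\langle u,\xi\rangle\le\frac32\nu$ and $\Delta\|\xi\|\le1$.

The first two derivatives of $\bar Q$ along $A\xi$ are $\langle u,\xi\rangle$ and $\xi^\top M\xi\le\|\xi\|^2/2$. Hence $\bar Q$ and $J$ increase by at most
$$\tfrac32\nu\Delta+\tfrac14\Delta^2\|\xi\|^2\le2\nu\Delta .$$
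The step also multiplies $\gamma/(1-\gamma)$ by at least $1+\Delta\ge e^{\Delta/2}$. So, as long as $\gamma<1-\tau$, at most $4L/\Delta$ such steps have occurred.

**An invariant.** We show that $\bar Q\le1/400$ and $\gamma<1-\tau$ throughout. Initially, Markov's inequality gives
$$\bar Q\le\mathbb P(r\mathbb B\not\subseteq K)+\mathbb P(\|m+\tau Z\|>r)\le\eta+\tau^2(4+d)/r^2\le\nu,$$
and so $J\le\nu+d\mu L$.

Suppose the invariant holds before a step. If the step carried $\gamma$ to $1-\tau$ or beyond, then $x\in m+A\mathbb B$. By (1), this would give $Q(x)\le7/400<0.02$, a contradiction. Therefore, after the step, $\gamma<1-\tau$ and
$$J\le\nu+d\mu L+8\nu L\le10\nu L=1/400.\tag{5}$$
The one-step bounds also give $\bar Q\le1/5$, so $\mathbb P(m+AZ\in\mathbb B)\ge4/5$. This probability is at most $2/(\sqrt{2\pi}\|A\|)$, as one sees by projecting onto the top left singular vector of $A$. Hence $\|A\|\le1$, and so $0\le\bar Q\le J\le1/400$. This proves the invariant.

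**Counting steps.** The bound (5) ignores the decrease from steps (a). Since $J\ge0$, there are at most $256/(400\mu^2)\le\eta^{-2}$ of them. There are at most $4L/\Delta\le\eta^{-2}$ steps (c). So the routine returns within $3\eta^{-2}$ iterations and $O(dL\eta^{-4})=O(d^5L^{13})$ queries. ∎

### A.4 Proof of Lemma 3

We maintain the invariant
$$\|v(y)\|\le w(y)\qquad\text{for all }y\in\tilde{\mathcal C}.\tag{6}$$
It holds initially because $\tilde{\mathcal C}\subseteq\mathbb B$.

**Every cut satisfies $\langle e,v\rangle\le w/(2d)$ on $\tilde{\mathcal C}$.** Consider a cut in Center. We have $\chi\ne0$, since otherwise $1=\chi_0w\le0$ on $\tilde{\mathcal C}$. The claim follows from $-\langle\chi,v\rangle=\chi_0w-1\le\|\chi\|w/(2d)$.

If Center makes no cut, then $\chi_0>0$. Since $W$ is invertible, $v$ has a unique zero $m$, the matrix $H$ is invertible, and $w_0=1/\chi_0$. Moreover,
$$w=w_0+\langle p,v\rangle,\qquad p=-\chi/\chi_0,\qquad\|p\|\le2d.\tag{7}$$
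A test point $x$ has $\|v(x)\|\le10\sqrt d\,\rho w_0=w_0/(4d)$. By (7), $w(x)\ge w_0/2$, and so $\|v(x)\|\le w(x)/(2d)$.

If Test calls Separate$(x)$, then $Q(x)\ge0.02$. By Lemma 2, the nonzero affine function $\langle\phi,v\rangle-\phi_0w$ is nonpositive on $\tilde{\mathcal C}$. It vanishes at $x$, so $|\phi_0|\le\|\phi\|/(2d)$ and $\phi\ne0$. The claim follows.

**Effect of Cut.** Let $v_1=\langle e,v\rangle$. On $\tilde{\mathcal C}$ we have $(v_1+w)(v_1-\frac w{2d})\le0$. Adding $\lambda$ times this to $\|v\|^2\le w^2$ and completing the square gives
$$(1+\lambda)(v_1+hw)^2+\|v-v_1e\|^2\le\Big(1+\frac\lambda{2d}+\frac{\lambda^2}4\Big)w^2=\Big(1+\frac7{36d^2}\Big)w^2 .$$
So (6) is preserved. The increase in $\log|\det W|$ is
$$\frac12\log\Big(1+\frac1{3d}\Big)-\frac d2\log\Big(1+\frac7{36d^2}\Big)\ge\frac1{24d}.$$

**Effect of Shift.** Suppose that $\|A^\top c\|=\kappa'w_0$ with $\kappa'\le\kappa$. By (7), $q_0=1+\kappa'$ and $q=H^{-\top}c-\kappa'p$. Hence $\|q\|\le\kappa'(1/\rho+2d)\le2\kappa'/\rho$. This gives $\|q\|^2\le\kappa'$ and $\beta^2\ge1+\kappa'$.

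On $w$ and the component of $v$ along $q$, Shift acts by the matrix
$$\begin{pmatrix}q_0&\|q\|\\ \|q\|&q_0\end{pmatrix}.$$
It multiplies the other components by $\beta$. Therefore $w'^2-\|v'\|^2=\beta^2(w^2-\|v\|^2)$. Also, $w'\ge0$ on $\tilde{\mathcal C}$, because $q_0>\|q\|$. So (6) is preserved, and $\det W$ is multiplied by $\beta^{d+1}$. A completed phase thus increases $\log|\det W|$ by at least $(d+1)\kappa/4$.

**Safety in a phase.** If Test makes no cut, all its points have $Q\le0.04$. Since $\mathbb P(\|Z\|>10\sqrt d)\le0.01$, item 5 of $\mathcal E$ gives $\bar Q\le0.06$. By (1), $Q\le0.42$ on $m+A\mathbb B$. Each point of this ellipsoid therefore lies in $\mathcal X$ and satisfies $e^{-NV}\ge0.58$, so its risk is at most $1/N\le\alpha$.

**Number of updates.** In a phase of length $n_j$, we have $\|c\|\le n_j$, $\|m\|\le1$ and $\|A\|\le1$. Cuts leave $w$ unchanged, so $w\le1+3T$ on $\tilde{\mathcal C}$ at all times.

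Apply $W$ to the vectors $(1,0)$ and $(1,\frac r2e_i)$, where $e_1,\dots,e_d$ is the standard basis. These vectors have determinant $(r/2)^d$. By (6), their images have norm at most $6T$. Hadamard's inequality gives
$$\log|\det W|\le(d+1)\log(12T/r)\le(d+1)L .$$
Since $\det W=1$ initially, the bounds on the numbers of cuts and phases follow.

**Regret.** On a set of diameter at most 2, online gradient descent with our step sizes has regret at most $3\sqrt{n}$ over $n$ linear costs of norm at most 1 (Hazan, 2016, Theorem 3.1). Scaling down the last gradient changes no action in the phase, and it changes the linearized regret by at most 2. Also, $\min_{x\in m+A\mathbb B}\langle c,x\rangle=\langle c,m\rangle-\|A^\top c\|$. So, for $y\in\tilde{\mathcal C}$,
$$\sum_{t\in\text{phase }j}\big(f_t(x_t)-f_t(y)\big)\le2+3\sqrt{n_j}+w(y)-w'(y).$$
The same holds for an unfinished last phase, by applying Shift with $\kappa'\le\kappa$.

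The terms $w(y)-w'(y)$ telescope to at most 1, because $w$ starts at 1 and stays nonnegative on $\tilde{\mathcal C}$. By Cauchy–Schwarz, the total is at most
$$1+5\sqrt{(4L/\kappa+1)T}=O(d^{3/2}\sqrt{TL}).\qquad∎$$

### A.5 Completing the proof

Work on $\mathcal E$. In trial $k$ of a query, the conditional probability of violation is at most $p_kV(x)+V(0)\le\alpha/2+\alpha/s\le\alpha$. Lemma 3 covers all other rounds.

By Lemmas 2 and 3, the calls to Separate use $O(d^7L^{14})$ queries in total, and the tests use $O(d^3L^3)$. Each query takes at most $\sum_{k\le N}\lceil L/p_k\rceil=O(L^3/\alpha)$ rounds. Each such round contributes at most 2 to the regret.

For $y\in\mathcal Y$, the point $(1-\tau)y$ lies in $\tilde{\mathcal C}$. Its total cost exceeds that of $y$ by at most $\tau T\le1$. Adding the bound from Lemma 3 and undoing the rescaling proves the regret bound. The operation count follows from the iteration caps. ∎

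## Appendix B. Proof of Theorem 2

Let $\epsilon=1/(20s)$ and write $x=(x_0,x')\in\mathbb R\times\mathbb R^{d-1}$. Take $\mathcal X=[-\epsilon,1]\times\epsilon^{-1/2}\mathbb B$ and $f_t(x)=-x_0$. For a hidden unit vector $v\in\mathbb R^{d-1}$, define
$$q(x)=x_0+\|x'\|^2+2\epsilon,\qquad h(x)=\big(\langle v,x'\rangle+\sqrt\epsilon/2\big)^2 .$$
The functions $q$, $h$ and $q-h$ are all convex. With $U$ uniform on $[0,1]$, let
$$K_t=\begin{cases}\{x\in\mathcal X:q-h\le U\}&\text{with probability }4\alpha,\\ \{x\in\mathcal X:\max(h,q-1)\le\epsilon U\}&\text{with probability }4\alpha\epsilon,\\ \mathcal X&\text{otherwise.}\end{cases}$$
The rare sets of the second kind mask the dependence of the first kind on $v$. The risk is
$$V_v=4\alpha\Big[\min\big((q-h)_+,1\big)+\min\big(\max(h,q-1),\epsilon\big)\Big].$$

**The instance is valid.** On $\epsilon\mathbb B$ we have $q-h\le4\epsilon$. Hence $\mathbb P(\epsilon\mathbb B\not\subseteq K_t)\le20\alpha\epsilon=\alpha/s$. The point $x^\star=(1,v/\sqrt\epsilon)$ has $q-h=7\epsilon/4$. So $V_v(x^\star)\le11\alpha\epsilon\le\alpha/s$, and $x^\star$ is a comparator with total cost $-T$.

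**Typical actions reveal nothing.** Call $x$ *typical* if $|\langle v,x'\rangle|\le\frac{\sqrt\epsilon}4\|x'\|$. We claim that every typical $x\in\mathcal X$ satisfies
$$V_v(x)=V_0(x):=4\alpha\min(q(x),1+\epsilon)\ \ge\ 4\alpha x_0 .\tag{8}$$
The inequality holds because $x_0\le\min(q,1)$. For the equality there are three cases.

- If $\|x'\|\le2$ and $q\le1+\epsilon$, then $0\le h\le\epsilon\le q$. The bracket equals $\min(q-h,1)+\max(h,q-1)=q$.
- If $\|x'\|\le2$ and $q>1+\epsilon$, then again $h\le\epsilon$. The bracket equals $1+\epsilon$.
- If $\|x'\|>2$, then $h\le\epsilon\|x'\|^2/4$ and $q\ge\|x'\|^2>4$. The bracket again equals $1+\epsilon$.

**Completing the proof.** Draw $v$ uniformly from the sphere. By the spherical cap bound (Ball, 1997, Lemma 2.2), a fixed action is atypical with probability at most $2e^{-(d-1)\epsilon/32}$.

Run the algorithm on bits with means $V_0(x_t)$. This run is independent of $v$, so all its actions are typical with probability at least $1-2Te^{-(d-1)/(640s)}\ge3/4$. By (8), it can be coupled with the true run up to the first atypical action. Averaging over $v$, the true run therefore satisfies
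$$\mathbb E\sum_tx_{t,0}\le\frac1{4\alpha}\,\mathbb E\sum_tV_v(x_t)+\frac T4\le\frac{3T}4 .$$
So $\mathbb E[R_T]\ge T/4$ for some $v$. ∎

## Appendix C. Proofs for Value Feedback

### C.1 Proof of Theorem 3

Run CSOCO for the tightened sets $K_t'=\{x\in\mathcal X:g_t(x)\le-\tau b\}$. Let $V'\ge V$ be their risk, and define $Q$ from them.

If $g_t(0)\le-b$, then $r\mathbb B\subseteq K_t'$. If also $g_t(y)\le0$, then $(1-\tau)y\in K_t'$. So Assumption 3 holds for the tightened sets, and $V'((1-\tau)y)\le\alpha/s_0$ for all $y\in\mathcal Y$. This change of comparator costs at most $\tau T\le1$. It remains to implement Query$(x)$ for $x\in\mathcal X$.

**The modified routine.** Let $\gamma_0=0$, and define
$$\ell_k=\max(1-\gamma_k,\tau),\qquad\gamma_{k+1}=\min(1,\gamma_k+r\ell_k).$$
This sequence reaches 1 after $n=O(L/r)$ stages. At each stage with $\gamma_k<1$, play $\gamma_kx$ for $N$ rounds. Return 1 if more than a fraction $\alpha/2$ of the observed values exceed $-\ell_kb$. On reaching $\gamma_k=1$, play $x$ for $N$ rounds, and return 1 exactly when some value exceeds $-\tau b$.

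**Safety.** Let $\pi_k=\mathbb P(g_t(\gamma_kx)>-\ell_kb)$. Then
$$V(\gamma_{k+1}x)\le\pi_k\le V'(x)+\alpha/s .\tag{9}$$
The first inequality holds because the step changes $g_t$ by at most $Sr\ell_k\le\ell_kb$. The second holds because $g_t(0)\le-b$ and $g_t(x)\le-\tau b$ together imply $g_t(\gamma_kx)\le-\ell_kb$, by convexity.

By Chernoff's bound, a stage with $\pi_k>\alpha$ continues with probability at most $e^{-N\alpha/8}\le e^{-L}$. Since $V(0)\le\alpha$, (9) shows that all played actions have risk at most $\alpha$, except with probability $ne^{-L}$.

**Accuracy.** If $V'(x)\le\alpha/8$, then (9) gives $\pi_k\le\alpha/4$. Each stage then returns early with probability at most $e^{-N\alpha/12}\le e^{-L}$. If instead $V'(x)>\alpha/8$, then $Q(x)\ge1-e^{-L}$, and the routine returns 1 with probability at least $Q(x)$. In both cases the output is within total variation $ne^{-L}$ of Bernoulli$(Q(x))$.

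Couple the outputs with exact queries, and add these failure probabilities to the union bound in Section A.1. The rest of Appendix A applies, with $O(L^2/(r\alpha))$ rounds per query. Undoing the rescaling gives the theorem. ∎

### C.2 Proof of Proposition 1

Take $\mathcal X=[-1,1]\times\mathbb B\subset\mathbb R\times\mathbb R^{d-1}$ and $f_t(x)=-x_0$. Choose $R=O(\sqrt{d+\log T})$ with $\mathbb P(\|Z\|>R)\le T^{-2}$. With probability $1-2\alpha$, let $g_t\equiv-1$. Otherwise let
$$g_t(x)=x_0-\frac12+\frac{\langle\xi,(1,x')\rangle}{4R},$$
where $\xi\in\mathbb R^d$ is drawn from one of the densities below, conditioned on $\|\xi\|\le R$.

The null instance uses $\varphi$. For $v'\in\mathbb B$, let $v=(1,v')/\|(1,v')\|$. The alternative $v'$ uses $\varphi(\xi)(1-\sin(\omega\langle v,\xi\rangle))$, with $\omega=\Theta_d(T^{1/(d-1)})$ fixed below. The perturbation is odd, so conditioning changes each law by at most $T^{-2}$ in total variation.

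**The gap.** Under the null, symmetry shows that $V(x)\le\alpha$ exactly when $x_0\le1/2$.

Integration by parts and the Riemann–Lebesgue lemma give $\int_0^\infty\varphi_1(y)\sin(\omega y)\,dy\ge0.3/\omega$ for large $\omega$. Before conditioning, the density of $\langle v,\xi\rangle$ is at most $0.8$. So, under the alternative and for large $T$,
$$\mathbb P\Big(\langle v,\xi\rangle>-\frac1{4\omega}\Big)\le\frac12-\frac{0.1}\omega+T^{-2}\le\frac12 .$$
Hence the action $(\frac12+\frac1{16R\omega},\,v')$ has risk at most $\alpha$.

**Indistinguishability.** Let $e=(1,x')/\|(1,x')\|$ and $c=\langle e,v\rangle$. Before conditioning, the density of $\langle e,\xi\rangle$ under the alternative is
$$\varphi_1(y)\Big(1-\exp\big(-\omega^2(1-c^2)/2\big)\sin(\omega cy)\Big).$$
We have $1-c^2\ge\|x'-v'\|^2/4$. So the two laws of $g_t(x)$ are within total variation $\exp(-\omega^2\|x'-v'\|^2/8)+2T^{-2}$. Averaged over uniform $v'\in\mathbb B$, this is at most $C_d\,\omega^{-(d-1)}+2T^{-2}$ for every $x$.

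Set $\omega=(8C_dT)^{1/(d-1)}$ and sum over the rounds of the null run. For some $v'$, the laws of the full transcripts are then within total variation $1/4$.

Under the null, all actions have $x_0\le1/2$ with probability at least $3/4$. Under this alternative, the same event therefore has probability at least $1/2$. On that event, $R_T\ge T/(16R\omega)$. ∎
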